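\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Only Expectiles Escape the Outer Loop:\\ A Dichotomy for Risk-Awareness\\ in Average-Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Average-Reward Reinforcement Learning, Coherent Risk Measures, CVaR, Expectiles

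\subsection*{Contributions}
\begin{enumerate}
\item We classify the law-invariant coherent risk measures on $L^p$ by the complexity of optimizing them in an average-reward MDP. Expectiles can be optimized in polynomial time and learned from a single TD error. Every other such risk measure is NP-hard to optimize.

\textbf{Context:} Earlier algorithms treat one risk measure at a time, and typically either search over an auxiliary parameter or find a local optimum. We know of no earlier hardness result for a risk measure of the limiting per-step reward.

\item We show that optimizing the conditional value-at-risk (CVaR) is NP-complete, and that bi-level grid search has the optimal accuracy exponent under the strong exponential time hypothesis. Without any complexity assumption, we show that the smallest incremental method whose equilibria identify the optimal CVaR has exactly $2|\cA|^{|\cS|}$ scalar updates.

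\textbf{Context:} \citet{RL25} proposed a method with $|\cS||\cA|+2$ updates and stated a global convergence theorem for it. That theorem does not hold as stated, and our bound shows that changing the update rules cannot remove the incorrect equilibria.
\end{enumerate}

\begin{abstract}
In an average-reward Markov decision process (MDP), a risk measure of the limiting per-step reward is usually optimized by an outer search that solves one MDP for each value of an auxiliary parameter. We determine when this search can be avoided. Among the law-invariant coherent risk measures on $L^p$, the expectiles have a Bellman equation with one scalar unknown, can be optimized in polynomial time, and can be learned fully online from a single temporal-difference error. Every other member of the class is NP-hard to optimize. For the conditional value-at-risk (CVaR), the problem is NP-complete as soon as uniform noise is added to four reward values, and the $\varepsilon^{-1/2}$ cost of grid search has the optimal exponent under the strong exponential time hypothesis. We also prove, unconditionally, that an incremental method whose equilibria identify the optimal CVaR needs two scalar updates for every deterministic policy. Our reduction further shows that the classical variance-penalized MDP problem is NP-complete.
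\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) owe much of their usefulness to the Bellman optimality equation \citep{Put94}. It has one condition for each state-action pair, it can be solved in polynomial time, and each of its solutions yields a globally optimal policy. Reinforcement learning (RL) methods such as Differential Q-learning \citep{WNS21} rely on these properties when they drive a temporal-difference (TD) error to zero.

The same convenience has been hard to obtain for risk-aware agents. Consider the conditional value-at-risk (CVaR) of the limiting per-step reward. The standard way to optimize it is bi-level: an outer loop searches for the value-at-risk (VaR), and an inner loop solves an MDP for each candidate. \citet{RL25} proposed to remove the outer loop. Their Reward-Extended Differential (RED) framework treats the VaR as a \emph{subtask}, a scalar that is learned alongside a single value function. This proposal raises a general question:
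\begin{quote}
\emph{Which risk measures can be optimized globally in an average-reward MDP as the mean can, with neither an outer search nor a large augmentation of the state-space?}
\end{quote}

We answer this question for all law-invariant coherent risk measures on $L^p$, $1\le p<\infty$. The answer is the \emph{expectiles}, a one-parameter family that contains the mean. Every other risk measure in the class is NP-hard to optimize, with no smoothness or parametric form assumed. This covers CVaR, mixtures of CVaR with the mean, mean-semideviations, and higher-moment risk measures.

The proof combines two facts. First, a small MDP can place exponentially many policies on a parabola, and can be wired so that some policy reaches the parabola exactly when a given Boolean formula is satisfiable. Second, positive homogeneity places an approximate parabola inside a level set of \emph{every} coherent risk measure. Only the expectiles are indifferent to moving off all such parabolas.

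NP-hardness leaves room for an online method that converges slowly. For CVaR, we therefore add an unconditional result: an incremental method whose equilibria are all correct must be as large as the method that evaluates each deterministic policy separately.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:outer} examines the outer loop and states the computational problem. Section~\ref{sec:main} proves the dichotomy and gives the online algorithm for expectiles. Section~\ref{sec:cvar} sharpens the results for CVaR, and Section~\ref{sec:discussion} discusses their limits. The appendices contain the remaining proofs.

\section{Related Work}\label{sec:related}

\textbf{Risk-Aware Average-Reward MDPs:} \citet{XZG23} studied the long-run CVaR criterion. They gave a policy iteration that reaches a local optimum, and a global bi-level method. When the rewards take finitely many values, the VaR is one of those values, so the bi-level method runs in polynomial time. \citet{RL25} introduced the RED algorithms, building on \citet{WNS21}. Most recently, \citet{Wang26} gave a single-trajectory method for continuous rewards, which converges to a locally optimal policy if it enters a suitable neighborhood late enough. Our results explain why guarantees for methods of this kind are local.

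The steady-state mean-variance problem goes back at least to \citet{FKL89}. \citet{BCFK13} placed a version of it, which they call hybrid variance, in NP and gave a pseudo-polynomial approximation. To the best of our knowledge, its hardness was open. The NP-hardness results of \citet{MT11} concern the variance of the \emph{cumulative} reward. They use the addition of rewards along a trajectory, which plays no role in a per-step criterion.

\medskip\noindent
\textbf{Characterizations of Risk Measures:} Expectiles \citep{NP87} are coherent \citep{BKMR14}, and they are the only law-invariant coherent risk measures that are elicitable \citep{Web06,Zie16}. CVaR is not elicitable \citep{Gne11}, although the pair of VaR and CVaR is \citep{FZ16}. \citet{FK21} study how many statistics are needed to identify a property of one distribution. Theorem~\ref{thm:count} carries this type of dimension count from prediction to control, where the answer for CVaR grows from $2$ to $2|\cA|^{|\cS|}$. For cumulative rewards, \citet{Row19} and \citet{MGV23} characterize the statistics that dynamic programming can evaluate or optimize exactly. Those results concern a given form of recursion, whereas our dichotomy concerns all algorithms.

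\medskip\noindent
\textbf{Low-Rank Nonconvex Optimization:} Quadratic programming with one negative eigenvalue is NP-hard over general polytopes \citep{PV91,Mat96}. Those reductions use linear side constraints, which an MDP does not offer. Our gadget instead uses the expansion of a square in iterates of the tent map, familiar from \citet{Yar17}. Its chain of maximizing and averaging states resembles the policy iteration examples of \citet{MC94}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Average-Reward MDPs}

An MDP $\cM$ has finite sets of states and actions, $\cS$ and $\cA$. Taking action $a$ in state $s$ yields a next state drawn from $P(\cdot\mid s,a)$ and, independently, a reward drawn from a law $\nu_{s,a}$ with bounded support. Policies are stationary and may be randomized.

We call $\cM$ \emph{regular} if it is communicating and every policy induces a chain with one recurrent class, which is aperiodic. All MDPs in this paper are regular. A policy $\pi$ then has a limiting state distribution $\mu_\pi$ and a limiting per-step reward law
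\[
\nu_\pi\doteq\sum_{s,a}\mu_\pi(s)\,\pi(a\mid s)\,\nu_{s,a}.
\]

We use the following standard facts \citep[Chapter~8]{Put94}. For any expected rewards $r(s,a)$, the equation
\begin{equation}\label{eq:bellman}
q(s,a)=r(s,a)-\bar r+\sum_{s'}P(s'\mid s,a)\max_{a'}q(s',a')
\end{equation}
has a solution $(\bar r,q)$. In every solution, $\bar r$ is the optimal average reward, and every policy that is greedy for $q$ attains it. A linear program of polynomial size computes $\bar r$.

\subsection{Coherent Risk Measures}

Larger values are better throughout. Fix $p\in[1,\infty)$ and an atomless probability space.

\begin{definition}[Coherent Risk Measure]
A coherent risk measure is a map $\rho:L^p\to\R$ that is monotone, concave, and law-invariant, and that satisfies $\rho(aX+b)=a\rho(X)+b$ for all $a\ge0$ and $b\in\R$.
\end{definition}

We also apply $\rho$ to laws and distribution functions. Let $F_X^{-1}$ be the quantile function of $X$. Let $\Phi$ be the set of nonincreasing probability densities $\phi\in L^{p/(p-1)}(0,1)$ such that $\int_0^1F_X^{-1}\phi\ge\rho(X)$ for all $X\in L^p$. The dual representation theorem \citep{Kus01,RS06,Sha13} states that $\rho$ is continuous on $L^p$, that $\Phi$ is bounded in $L^{p/(p-1)}$, and that
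\begin{equation}\label{eq:dual}
\rho(X)=\min_{\phi\in\Phi}\int_0^1F_X^{-1}(\theta)\,\phi(\theta)\,d\theta,
\end{equation}
with the minimum attained.

Two examples are central. For $\tau\in(0,1)$, the CVaR of a law $\nu$ is \citep{RU00}
\begin{equation}\label{eq:cvar}
\CVaR_\tau(\nu)=\max_{y\in\R}J_\nu(y),\qquad J_\nu(y)\doteq y-\frac1\tau\,\E_{R\sim\nu}\big[(y-R)^+\big].
\end{equation}
The function $J_\nu$ is concave, and is maximized at the VaR, the $\tau$-quantile of $\nu$. For $\tau\in(0,\frac12]$, the \emph{expectile} $e_\tau(\nu)$ is the unique $z$ such that
\begin{equation}\label{eq:expectile}
\E_{R\sim\nu}\big[\ell_\tau(R-z)\big]=0,\qquad \ell_\tau(x)\doteq\tau x^+-(1-\tau)x^-.
\end{equation}
It equals the mean at $\tau=\frac12$, and decreases to the worst case as $\tau\to0$.

\section{The Outer Loop}\label{sec:outer}

Our objective is $\rho^*(\cM)\doteq\sup_\pi\rho(\nu_\pi)$. For CVaR, exchanging two maxima gives
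\begin{equation}\label{eq:bilevel}
\CVaR_\tau^*(\cM)=\max_{y}\,\max_\pi J_{\nu_\pi}(y).
\end{equation}
The inner problem is an ordinary average-reward MDP, so some deterministic policy is optimal. The outer problem maximizes an upper envelope of concave functions, which can have many local maxima.

Grid search deals with these maxima directly. If the reward densities are bounded by $B$, then $J'_{\nu_\pi}$ is $(B/\tau)$-Lipschitz and vanishes at the VaR. A grid of spacing $\sqrt{\tau\varepsilon/B}$ therefore contains an $\varepsilon$-maximizer. For fixed $\tau$, $B$, and reward range, this costs $O(\varepsilon^{-1/2})$ MDP solves.

RED CVaR Q-learning replaces the grid with one running estimate $y$, and Theorem~C.1.1 of \citet{RL25} asserts that it converges to the global optimum. That assertion fails. The algorithm forms a TD error $\delta$ from the reward $y-(y-R)^+/\tau$, and when $R\ge y$ it moves $y$ in proportion to $\delta+c-y$, where $c$ is its CVaR estimate. If the rewards are positive and all estimates start at zero, then every increment is zero forever.

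One might hope that a better update rule, or some other risk measure, avoids such failures. To examine this, we use the following problem.

\begin{definition}[The Problem $\OPT(\rho)$]
The input is a rational $\varepsilon\in(0,1)$ and a regular MDP $\cM$ with rational transition probabilities. Each reward law consists of finitely many atoms and a piecewise polynomial density, listed with rational data. The output is a rational number within $\varepsilon$ of $\rho^*(\cM)$.
\end{definition}

We write $|\cM|$ for the encoding length of $\cM$. \emph{Polynomial time} means polynomial in $|\cM|$ and $\log(1/\varepsilon)$, as is achieved for the mean. The strong exponential time hypothesis (SETH) states that for every $\gamma<1$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{\gamma n})$ \citep{IP01}.

\section{A Dichotomy for Coherent Risk Measures}\label{sec:main}

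In this section, we prove our main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\rho$ be a coherent risk measure.
\begin{enumerate}
\item[(a)] Suppose that $\rho=e_\tau$ is an expectile. Then the equation
\begin{equation}\label{eq:ebellman}
q(s,a)=\E_{R\sim\nu_{s,a}}\big[\ell_\tau(R-z)\big]+\sum_{s'}P(s'\mid s,a)\max_{a'}q(s',a')
\end{equation}
has a solution $(z,q)$. In every solution, $z=\rho^*(\cM)$ and every greedy policy is optimal. For rational $\tau$, $\OPT(\rho)$ is solvable in polynomial time.

\item[(b)] Suppose that $\rho$ is not an expectile. Then $\OPT(\rho)$ is NP-hard under polynomial-time Turing reductions, even with three actions and with reward densities that are polynomials of bounded degree on $[-1,1]$. Under SETH, $\OPT(\rho)$ cannot be solved in time $\varepsilon^{-\gamma}\poly(|\cM|)$ for any $\gamma<1/6$.
\end{enumerate}
\end{theorem}

We first build an MDP that does not depend on $\rho$. We then isolate the property that separates expectiles from all other coherent risk measures, and use it to choose the rewards. Part~(a) is treated last.

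\subsection{Encoding a Formula on a Parabola}

For a function $u:\cS\to\R$, write $\bar u_\pi\doteq\sum_s\mu_\pi(s)u(s)$.

\begin{lemma}\label{lem:gadget}
Given a CNF formula with $n$ variables and $m$ clauses, each with at most $k$ literals ($k\ge2$), one can construct in polynomial time the transitions of a regular MDP with $k$ actions, and rational labels $u,v:\cS\to[-1,1]$, such that
\[
\min_\pi\big(\bar v_\pi-\bar u_\pi^2\big)\;
\begin{cases}
=0&\text{if the formula is satisfiable},\\
\ge g\doteq4^{-n}/\big(m(n+4)^2\big)&\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
\textbf{The ladder.} A \emph{ladder} has states $(i,+)$ and $(i,-)$ for $0\le i\le n+1$. Each state carries two weights, $(a,b)$.
\begin{itemize}
\item The states $(0,\pm)$ have weights $(\pm1,1)$, and end the ladder.
\item The state $(i+1,+)$ has weights $(0,0)$. There, the agent chooses whether to move to $(i,+)$ or $(i,-)$.
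\item The state $(i+1,-)$ has weights $(0,-4^{-i})$. It moves to $(i,+)$ or $(i,-)$ with probability $\frac12$ each.
\end{itemize}
Fix $z\in\R$, and let each state pay $2za-b$. The optimal total payoffs $V_i^\pm$ satisfy
\[
V_0^\pm=\pm2z-1,\qquad V_{i+1}^+=\max(V_i^+,V_i^-),\qquad V_{i+1}^-=\tfrac12(V_i^++V_i^-)+4^{-i}.
\]
Put $w_0=z$ and $w_{i+1}=2|w_i|-1$. We claim that
\begin{equation}\label{eq:ladder}
V_i^\pm=z^2-4^{-i}(w_i\mp1)^2.
\end{equation}
This holds for $i=0$. If it holds for $i$, then $V_{i+1}^+=z^2-4^{-i}(|w_i|-1)^2$ and $V_{i+1}^-=z^2-4^{-i}w_i^2$, which is the claim for $i+1$.

The ladder is entered at $(n+1,-)$. We call $z^2$ minus the value of this state the \emph{deficit} of the ladder. It equals $4^{-n}w_n^2$.

\medskip\noindent
\textbf{Literals.} Number the variables $0,\dots,n-1$. Let $z$ encode the assignment in which variable $j$ is true if and only if $w_j\ge0$. For each literal on variable $j$, take a copy of the ladder in which the choice at $(j+1,+)$ is forced: to $(j,+)$ for the positive literal, and to $(j,-)$ for the negative one.

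By \eqref{eq:ladder}, $V_j^+-V_j^-=4^{1-j}w_j$. If the literal is true, the forced move is optimal, and the deficit remains $4^{-n}w_n^2$. If it is false, the value of $(j+1,+)$ falls by $4^{1-j}|w_j|$. No value rises, and each of the states $(j+2,-),\dots,(n+1,-)$ inherits at least half of the preceding loss. The deficit is then at least
\[
4^{-n}w_n^2+2^{j-n}4^{1-j}|w_j|.
\]
Now $1-|w_{j+1}|\le1+w_{j+1}=2|w_j|$, and $1-|w_{i+1}|\le1-w_{i+1}=2(1-|w_i|)$ for every $i$. Hence $|w_j|\ge2^{j-n}(1-|w_n|)^+$, and a false literal has deficit at least
\begin{equation}\label{eq:false}
4^{-n}\big(w_n^2+4(1-|w_n|)^+\big)\ge4^{-n}.
\end{equation}

\medskip\noindent
\textbf{The formula.} Add a root and one state for each clause, all with weights $(0,0)$. The root moves to a uniformly random clause. There, the agent chooses a literal of the clause and enters its ladder. Every path from the root to the end of a ladder contains $D\doteq n+4$ states.

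Let $a_\pi$ and $b_\pi$ be the expected total weights along this path, and let $\Delta(z)\doteq z^2-\max_\pi(2za_\pi-b_\pi)$. Minimizing over $z$ first shows that
\[
\min_z\Delta(z)=\min_\pi\big(b_\pi-a_\pi^2\big).
\]
By backward induction, $\Delta(z)$ is the average over the clauses of the smallest deficit among their literals. In particular, $\Delta\ge0$.

If the formula is unsatisfiable, every $z$ falsifies some clause, and \eqref{eq:false} gives $\Delta(z)\ge4^{-n}/m$. If it has a satisfying assignment with signs $\epsilon_j\in\{-1,1\}$, set $w_n=0$ and $w_j=\epsilon_j(1+w_{j+1})/2$ for $j=n-1,\dots,0$. Each of these $w_j$ lies in $(-1,1)$ and has sign $\epsilon_j$. Thus $z=w_0$ encodes the assignment, and $\Delta(z)=0$.

\medskip\noindent
\textbf{The MDP.} Send the last states of every ladder back to the root. Delete the states that cannot be reached from the root, and duplicate actions until each state has $k$. Finally, let every action leave the state unchanged with probability $\frac12$. This does not alter any stationary distribution, and the resulting MDP is regular.

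The stationary probability of a state is $1/D$ times the probability of visiting it on one pass. With $u=a$ and $v=b/D$, we obtain $\bar v_\pi-\bar u_\pi^2=(b_\pi-a_\pi^2)/D^2$, which proves the lemma.
\end{proof}

\subsection{Only Expectiles Ignore Multiplicative Noise}

Suppose that $\rho(Y)=0$. By homogeneity, multiplying $Y$ by a positive constant keeps $\rho$ at zero. For an expectile, multiplying by an independent, bounded, positive \emph{random} factor also does so, since $\E[Y^+]$ and $\E[Y^-]$ are scaled equally. We now show that every other coherent risk measure penalizes such noise, for some $Y$, in proportion to its variance.

Fix an integer $N\ge5p$. Call a law \emph{tapered} if it has a density $(1-x^2)^Nf_0(x)$ on $[-1,1]$, where $f_0$ is a polynomial with rational coefficients that is positive on $[-1,1]$.

\begin{lemma}\label{lem:noise}
Suppose that the coherent risk measure $\rho$ is not an expectile. Then there are a random variable $X$ with a tapered law and a constant $\kappa>0$ such that, for an independent uniform sign $\xi$,
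\[
\rho\big((1+\sigma\xi)(X-\rho(X))\big)\le-\kappa\sigma^2\qquad\text{for all }\sigma\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the convex set of continuous, strictly increasing functions $\psi:[0,1]\to[-1,1]$. It contains the quantile function of every tapered law. Let $U$ be uniform on $(0,1)$, and put $c(\psi)\doteq\rho(\psi(U))$. By \eqref{eq:dual}, $\psi(0)<c(\psi)<\psi(1)$. Hence there is a unique $\theta_\psi\in(0,1)$ with $\psi(\theta_\psi)=c(\psi)$.

Call $\psi$ \emph{simple} if some minimizer $\phi$ in \eqref{eq:dual} for $\psi(U)$ is constant on $(0,\theta_\psi)$ and constant on $(\theta_\psi,1)$.

\medskip\noindent
\textbf{Step 1: If every $\psi\in\Psi$ is simple, then $\rho$ is an expectile.} Take $\psi_0,\psi_1\in\Psi$. Put $\psi_t=(1-t)\psi_0+t\psi_1$ and $c_t=c(\psi_t)$, and let
\[
A(t)=\int_0^1(\psi_t-c_t)^+,\qquad B(t)=\int_0^1(\psi_t-c_t)^-.
\]
The functions $c_t$, $A$, and $B$ are Lipschitz in $t$, and $A,B>0$.

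Fix $t\in(0,1)$ at which $c_t$ is differentiable. Let $\phi$ be a minimizer for $\psi_t$ that equals $b$ to the left of $\theta_{\psi_t}$ and $a\le b$ to its right. The function $s\mapsto\int(\psi_s-c_s)\phi$ is nonnegative and vanishes at $s=t$, so its derivative vanishes there too. Since $\psi_t=c_t$ at only one point, these two facts read
\[
aA(t)=bB(t),\qquad aA'(t)=bB'(t).
\]
The first forces $a>0$ and $A(t)\ge B(t)$. Together, they give $(A/B)'(t)=0$. This holds for almost every $t$, so $A/B$ is constant.

Consequently, $\tau\doteq B/(A+B)\in(0,\frac12]$ is the same for all $\psi\in\Psi$. By \eqref{eq:expectile}, $\rho=e_\tau$ on $\Psi$. Positive multiples of elements of $\Psi$ are dense among the quantile functions in $L^p$. Both risk measures are homogeneous and continuous, so $\rho=e_\tau$.

\medskip\noindent
\textbf{Step 2: If every tapered law is simple, then so is every $\psi\in\Psi$.} Continuous densities with compact support in $(-1,1)$ are weakly dense among the laws on $[-1,1]$. By the Weierstrass theorem, the tapered laws are therefore dense as well. Choose tapered laws whose quantile functions $\psi_j$ tend to $\psi$ in $L^p$.

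Then $c(\psi_j)\to c(\psi)$. The distribution functions converge uniformly because their limit is continuous, so $\theta_{\psi_j}\to\theta_\psi$. The two-valued minimizers $\phi_j$ are bounded by $1/\theta_{\psi_j}$. Along a subsequence, they converge boundedly and almost everywhere to a density $\phi$ that is constant on each side of $\theta_\psi$. By dominated convergence, $\phi\in\Phi$ and $\int\psi\phi=c(\psi)$. Thus $\psi$ is simple.

\medskip\noindent
\textbf{Step 3: The penalty.} By Steps 1 and 2, some $X$ with a tapered law is not simple. Put $Y=X-\rho(X)$, and write $Y=\psi(U)$, where $\psi$ now denotes the quantile function of $Y$. Let $\phi$ be a minimizer for $X$, and hence for $Y$. Let $\Gamma=-d\phi$, a nonnegative measure on $(0,1)$. Since $X$ is not simple, there is a compact interval $I\subset(0,1)$ with $\Gamma(I)>0$ on which $\psi$ does not vanish.

For bounded $W$, put $L_W(\theta)=\int_0^\theta F_W^{-1}$. By \eqref{eq:dual} and Fubini's theorem,
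\begin{equation}\label{eq:support}
\rho(W)\le\phi(1-)\,\E[W]+\int L_W\,d\Gamma,
\end{equation}
and both sides are zero for $W=Y$. Also, $L_W(\theta)\le\E[W\one_E]$ for every event $E$ of probability $\theta$.

Take $W=(1+\sigma\xi)Y$, so that $\E[W]=\E[Y]$. The event $E=\{U\le\theta-h\xi\}$ gives
\begin{equation}\label{eq:swap}
L_W(\theta)\le\tfrac{1+\sigma}2L_Y(\theta-h)+\tfrac{1-\sigma}2L_Y(\theta+h)
\end{equation}
whenever $\theta\pm h\in(0,1)$. With $h=0$, this shows that $L_W\le L_Y$ everywhere.

A tapered density is positive on $(-1,1)$, so $\psi$ is $K$-Lipschitz on a neighborhood of $I$ in $(0,1)$, for some $K$. Enlarge $K$ so that this neighborhood contains all points within $2/K$ of $I$. For $\theta\in I$, choose $h=\sigma\psi(\theta)/K$, which satisfies $|h|\le2/K$. Then \eqref{eq:swap} yields
\[
L_W(\theta)\le L_Y(\theta)-\sigma h\psi(\theta)+\tfrac12Kh^2=L_Y(\theta)-\frac{\sigma^2\psi(\theta)^2}{2K}.
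\]
Substituting into \eqref{eq:support} proves the lemma with $\kappa=\frac1{2K}\int_I\psi^2\,d\Gamma$.
\end{proof}

\subsection{The Reduction}

Fix $X$ and $\kappa$ as in Lemma~\ref{lem:noise}, and put $c=\rho(X)$. Rescaling $X$ about $c$ traces a curve of laws on which $\rho$ is constant. To second order, this curve is a parabola in a plane of laws. Points inside the parabola correspond to random rescalings, which Lemma~\ref{lem:noise} penalizes. The next lemma, proved in Appendix~\ref{app:family}, makes this precise.

\begin{lemma}\label{lem:family}
There are constants $C,\lambda_0>0$, depending only on $\rho$ and $X$, with the following property. Let $\lambda\in(0,\lambda_0]$ and $\hat c\in[-1,1]$ be rational, with $|\hat c-c|\le\lambda^2$. Then there are laws $F_{u,v}$, depending affinely on $(u,v)\in[-1,1]^2$, such that
\begin{align}
\rho(F_{u,v})&\ge c-C\lambda^3&&\text{if }v=u^2,\label{eq:yes}\\
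\rho(F_{u,v})&\le c-\tfrac\kappa2\lambda^2(v-u^2)+C\lambda^3&&\text{if }v\ge u^2.\label{eq:no}
\end{align}
Their densities on $[-1,1]$ are given by one fixed polynomial, with rational coefficients, in the variables $x,u,v,\lambda,\hat c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may take $C$, $\kappa$, and $\lambda_0$ to be rational. Together with the law of $X$, they are finite data that we build into the reduction. Given a formula, construct the MDP and the gap $g$ of Lemma~\ref{lem:gadget}, and set
\[
\lambda=g\min\Big\{\lambda_0,\,1,\,\frac{\kappa}{4C+10}\Big\},\qquad\varepsilon=\lambda^3/2.
\]
We call $\OPT(\rho)$ twice with accuracy $\varepsilon$.

The first call is on a one-state MDP whose rewards are distributed as $X$. Round the answer to the nearest multiple of $\lambda^3$, and clip it to $[-1,1]$. This gives $\hat c$ with $|\hat c-c|\le\lambda^3$.

For the second call, give each state $s$ of the constructed MDP the reward law $F_{u(s),v(s)}$. Since the family is affine, $\nu_\pi=F_{\bar u_\pi,\bar v_\pi}$. If the formula is satisfiable, \eqref{eq:yes} gives $\rho^*\ge c-C\lambda^3$. Otherwise, \eqref{eq:no} gives
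\[
\rho^*\le c-\tfrac\kappa2\lambda^2g+C\lambda^3\le c-(C+5)\lambda^3.
\]
The formula is therefore satisfiable if and only if the second answer is at least $\hat c-(C+2)\lambda^3$.

Both inputs have polynomial size, so taking $k=3$ proves NP-hardness. Moreover, $1/\varepsilon=2^{6n}\poly(n,m)$. An algorithm with running time $\varepsilon^{-\gamma}\poly(|\cM|)$ would thus solve $k$-SAT in time $2^{6\gamma n}\poly(n,m)$ for every $k$. For $\gamma<1/6$, this contradicts SETH.
\end{proof}

\begin{remark}
The hardness carries over to static risk measures of the total return in episodic MDPs. Stop one pass through the construction at a uniformly random layer, and pay only the reward of that state. The return then has law $\nu_\pi$. Here nothing is paid before the last step, so augmenting the state with the accumulated reward does not help.
\end{remark}

\subsection{The Expectile Algorithm}

For an expectile, the auxiliary parameter solves a monotone equation. This is why it needs no global search.

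\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G(z)\doteq\max_\pi\E_{R\sim\nu_\pi}[\ell_\tau(R-z)]$. All difference quotients of $G$ lie in $[-(1-\tau),-\tau]$, so $G$ has a unique root. Since $e_\tau(\nu)\ge z$ if and only if $\E_\nu[\ell_\tau(R-z)]\ge0$, this root is $\rho^*(\cM)$.

By the facts stated with \eqref{eq:bellman}, Equation~\eqref{eq:ebellman} can be solved for $q$ exactly when $G(z)=0$. A greedy policy $\pi$ then satisfies $\E_{\nu_\pi}[\ell_\tau(R-z)]=0$, and so is optimal.

For rational $\tau$ and $z$, the expected rewards in \eqref{eq:ebellman} are rational and computable in polynomial time, and a linear program evaluates $G(z)$. Bisection over the reward range solves $\OPT(\rho)$.
\end{proof}

Equation~\eqref{eq:ebellman} leads to an algorithm of the kind that \citet{RL25} sought. It has a piecewise linear extended reward, one table, one scalar, and one TD error.

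\medskip\noindent
\textbf{Expectile Q-learning (tabular):}
\begin{subequations}\label{eq:alg}
\begin{align}
&\delta_t=\ell_\tau(R_{t+1}-Z_t)+\max_aQ_t(S_{t+1},a)-Q_t(S_t,A_t),\\
&Q_{t+1}(S_t,A_t)=Q_t(S_t,A_t)+\alpha_t\delta_t,\\
&Z_{t+1}=Z_t+\eta\alpha_t\delta_t.
\end{align}
\end{subequations}
The other entries of $Q_t$ are unchanged. At $\tau=\frac12$, this is a rescaled form of Differential Q-learning.

\begin{theorem}\label{thm:alg}
Consider a regular MDP, and a fixed behavior policy that gives every action positive probability. Let $\alpha_t=1/(t+1)$. There is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every initialization, $(Z_t,Q_t)$ converges almost surely to a solution of \eqref{eq:ebellman}. In particular, $Z_t$ converges to the optimal expectile, and all greedy policies are eventually optimal.
\end{theorem}

The proof is in Appendix~\ref{app:alg}.

\section{Case Study: The Price of CVaR Optimization}\label{sec:cvar}

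For CVaR, the parabola can be placed in a level set exactly. This gives NP-completeness for very simple rewards, together with the sharp accuracy exponent.

\begin{theorem}\label{thm:cvar}
Fix a rational $\tau\in(0,1)$. Consider regular MDPs in which each reward is a random element of $\{-4,-2,0,2\}$ plus independent uniform noise on $[-1,1]$.
\begin{enumerate}
\item[(a)] Deciding whether $\CVaR_\tau^*(\cM)$ is at least a given rational number is NP-complete.
\item[(b)] Grid search approximates $\CVaR_\tau^*(\cM)$ to within $\varepsilon$ with $O(\varepsilon^{-1/2})$ MDP solves. Under SETH, no algorithm does so in time $\varepsilon^{-\gamma}\poly(|\cM|)$ for any $\gamma<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (b) was shown in Section~\ref{sec:outer}. The problem in (a) is in NP because some deterministic policy is optimal, and its CVaR is a rational number computable in polynomial time.

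For hardness, let $\lambda=\min(\tau,1-\tau)/20$. For $(u,v)\in[-1,1]^2$, let $\nu_{u,v}$ be the reward law that gives the values $-4,-2,0,2$ the probabilities
\[
p_1=\frac{\tau+\lambda(3+4u+v)}2,\quad p_2=\frac{\tau-\lambda(7+8u+v)}2,\quad p_3=4\lambda,\quad p_4=1-\tau-2\lambda(1-u).
\]
These are positive, sum to one, and are affine in $(u,v)$. For $y\in[-1,1]$,
\[
\tau J_{\nu_{u,v}}(y)=\tau y-p_1(y+4)-p_2(y+2)-\tfrac14p_3(y+1)^2=-3\tau-\lambda(y^2-2uy+v).
\]
The function $J_{\nu_{u,v}}$ is concave and differentiable on $\R$, and its derivative vanishes at $y=u$. Therefore
\[
\CVaR_\tau(\nu_{u,v})=-3-\frac\lambda\tau\,(v-u^2).
\]
Use these laws in the MDP of Lemma~\ref{lem:gadget}. The optimal CVaR is $-3$ if the formula is satisfiable, and at most $-3-\lambda g/\tau$ otherwise. This proves (a). An accuracy with $1/\varepsilon=2^{2n}\poly(n,m)$ separates the two cases, which proves (b).
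\end{proof}

Without the noise, four MDP solves would give the exact optimum. The same gadget also settles the mean-variance criterion of \citet{FKL89}, for which no noise is needed.

\begin{corollary}
Fix a rational $\beta>0$. Deciding whether some policy has $\E_{\nu_\pi}[R]-\beta\,\mathrm{Var}_{\nu_\pi}(R)$ at least a given rational number is NP-complete, even for regular MDPs with deterministic rewards in $\{-1,0,1\}$.
\end{corollary}

\begin{proof}
Since $\mathrm{Var}(R)=\min_y\E[(R-y)^2]$, some deterministic policy is optimal, as in \eqref{eq:bilevel}. This gives membership in NP.

Let $\lambda=\min(1,\beta)/8$. There is a law on $\{-1,0,1\}$, affine in $(u,v)$ and with positive probabilities, whose mean is $\lambda u$ and whose second moment is $\frac12+\lambda u/\beta+\lambda^2v$. Its objective value is $-\beta/2-\beta\lambda^2(v-u^2)$, so Lemma~\ref{lem:gadget} gives hardness. To make the rewards deterministic, split each state into three copies, one for each reward, and draw the copy at every transition. A policy for the new MDP has the same reward law as some randomized policy for the old one, and conversely.
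\end{proof}

We now turn to online methods, with no limit on their running time. Fix $\cS$ and $\cA$. Let $\mathfrak M$ be the class of MDPs in which the next state is always uniform on $\cS$, and each reward law has a positive polynomial density on $[0,1]$. Exploration and mixing are trivial in this class.

\begin{definition}[Update System]\label{def:system}
An update system of size $d$ consists of a set $\mathcal X$ and, for each $x\in\mathcal X$, a behavior policy $B_x$, a bounded measurable function $H_x:\cS\times\cA\times[0,1]\times\cS\to\R^d$, a set $\mathcal N_x\subseteq\R^d$, and an output. A point $x$ is an equilibrium for $\cM\in\mathfrak M$ if
\[
\bar H_\cM(x)\doteq\E\big[H_x(S,A,R,S')\big]\in\mathcal N_x,
\]
where $(S,A,R,S')$ is a stationary transition of $\cM$ under $B_x$. The system is exact on a class of MDPs if every $\cM$ in the class has an equilibrium, and every equilibrium for $\cM$ outputs $\CVaR_\tau^*(\cM)$.
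\end{definition}

An incremental method that moves $d$ scalar estimates in the direction $H_x$ defines such a system, with $\mathcal N_x=\{0\}$, whatever its step sizes and number of timescales. Projected updates correspond to taking $\mathcal N_x$ to be a normal cone. Exactness is necessary for the expected updates to converge to a correct equilibrium from every initialization. The definition places no restriction on how $H_x$ or the output depends on $x$.

\begin{theorem}\label{thm:count}
For every $\tau\in(0,1)$, the smallest size of an update system that is exact on $\mathfrak M$ is
\[
2|\cA|^{|\cS|}.
\]
If equilibria need only output an optimal policy, the size is at least $2|\cA|^{|\cS|}-2$. Both lower bounds hold even if exactness is required only for MDPs with a unique optimal policy.
\end{theorem}

The proof is in Appendix~\ref{app:count}. The optimal system keeps one VaR estimate and one CVaR estimate for each deterministic policy, so nothing improves on brute force. RED CVaR Q-learning has size $|\cS||\cA|+2$, which is already too small for two states and two actions. Adding polynomially many subtasks, or polynomially many augmented states, does not suffice either.

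Nor can one count on the incorrect equilibria being unstable.

\begin{corollary}\label{cor:stable}
Consider an update system of size $d<2|\cA|^{|\cS|}$, with $\mathcal X=\R^d$ and $\mathcal N_x=\{0\}$. Suppose that, for every $\cM\in\mathfrak M$, the map $\bar H_\cM$ is locally Lipschitz and the equation $\dot x=\bar H_\cM(x)$ has a locally exponentially stable equilibrium. Then some $\cM\in\mathfrak M$ has a locally exponentially stable equilibrium whose output is not $\CVaR_\tau^*(\cM)$.
\end{corollary}

\section{Discussion, Limitations, and Future Work}\label{sec:discussion}

We have determined which coherent risk measures can be optimized in an average-reward MDP as efficiently as the mean. Expectiles can, and a subtask-driven algorithm finds their global optimum online. No other coherent risk measure on $L^p$ can, unless $\mathrm P=\mathrm{NP}$. For CVaR, grid search has the best possible accuracy exponent under SETH, and an update system that replaces it exactly must be exponentially large. A designer who wants a single value function and a global guarantee therefore has a concrete reason to choose an expectile.

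Our lower bounds concern exact or high-accuracy optimization. They do not rule out algorithms that run in time polynomial in $1/\varepsilon$, and they are not bounds on sample complexity. Theorem~\ref{thm:count} concerns equilibria. It does not apply to methods that keep sweeping through VaR candidates or keep refining a grid, which is to say, methods that retain an outer loop.

The assumption that $\rho$ is finite on some $L^p$ with $p<\infty$ excludes the worst case and the entropic value-at-risk. Theorem~\ref{thm:alg} gives no rate, and its threshold $\eta_0$ depends on the MDP and the behavior policy. Some restriction of this kind is to be expected, since even risk-neutral differential TD learning can diverge when all states share one step-size sequence \citep{AZ26}.

Several questions remain. We do not know the optimal accuracy exponent for a general coherent risk measure, and we do not claim that $1/6$ is sharp. Our proof uses positive homogeneity, so classifying convex risk measures will need another source of curves within a level set. Finally, this work is theoretical, and Expectile Q-learning has yet to be studied empirically or with function approximation.

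\appendix
\numberwithin{equation}{section}

\section{The Reward Laws of the Reduction}\label{app:family}

This appendix proves Lemma~\ref{lem:family}. Constants, including those in $O(\cdot)$, depend only on $\rho$ and $X$, and $\lambda$ is sufficiently small.

\medskip\noindent
\textbf{A continuity bound.} Let $K$ bound the norms of the elements of $\Phi$. Each $\phi\in\Phi$ is nonincreasing, so H\"older's inequality gives $\phi(\theta)\le\theta^{-1}\int_0^\theta\phi\le K\theta^{1/p-1}$. For the distribution function $G$ of a law on $[-2,2]$,
\[
\int_0^1G^{-1}\phi=2-\int_{-2}^2\int_0^{G(x)}\phi(\theta)\,d\theta\,dx.
\]
By \eqref{eq:dual}, any two such distribution functions therefore satisfy
\begin{equation}\label{eq:cont}
|\rho(G_1)-\rho(G_2)|\le Kp\int_{-2}^2\big|G_1(x)^{1/p}-G_2(x)^{1/p}\big|\,dx.
\end{equation}

\medskip\noindent
\textbf{The family.} Let $F$ be the distribution function of $X$, which is $N$ times continuously differentiable on $\R$. Let $F_{\mathrm{unif}}$ be that of the uniform law on $[-1,1]$. Define
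\begin{align*}
T_{u,v}(x)&\doteq F(x)+\lambda u\,(x-\hat c)F'(x)+\tfrac12\lambda^2v\,(x-\hat c)^2F''(x),\\
F_{u,v}&\doteq(1-\lambda^{N-1})\,T_{u,v}+\lambda^{N-1}F_{\mathrm{unif}}.
\end{align*}
The function $F_{u,v}$ is affine in $(u,v)$ and has the stated polynomial form on $[-1,1]$. It equals $0$ for $x\le-1$ and $1$ for $x\ge1$.

For $x\in[-1,1]$, put $e=1-|x|$. Since the law of $X$ is tapered,
\[
T'_{u,v}(x)\ge c_1e^N-c_2\lambda e^{N-1}-c_2\lambda^2e^{N-2}
\]
for some constants $c_1,c_2>0$. The right side is nonnegative unless $e=O(\lambda)$, in which case it is $O(\lambda^N)$ in absolute value. The uniform component adds $\lambda^{N-1}/2$ to the derivative. Hence $F_{u,v}$ is a distribution function.

\medskip\noindent
\textbf{Comparison with a random rescaling.} Suppose that $v\ge u^2$, and put $w=\sqrt{v-u^2}\le1$. For an independent uniform sign $\xi$, let $\Lambda=1/(1+\lambda u-\lambda w\xi)$. The variable $\hat c+\Lambda(X-\hat c)$ takes values in $[-2,2]$, and its distribution function is
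\[
G(x)=\tfrac12\sum_\pm F\big(x+\lambda(u\pm w)(x-\hat c)\big).
\]
For $x\in[-2,2]$, both arguments of $F$ are within $6\lambda$ of $x$. The two numbers $u\pm w$ have mean $u$ and mean square $v$, so $T_{u,v}$ is the second-order Taylor expansion of $G$ in $\lambda$. Put $y=x+1$, and consider two cases.

If $y<12\lambda$, then $F_{u,v}(x)$ and $G(x)$ are both $O(\lambda^{N-1})$. Their $p$th roots are $O(\lambda^3)$, because $N\ge5p$.

If $12\lambda\le y\le3$, then $|F'''|=O(y^{N-2})$ within $6\lambda$ of $x$. Taylor's theorem gives
\[
|F_{u,v}(x)-G(x)|=O\big(\lambda^3y^{N-2}+\lambda^{N-1}\big)=O\big(\lambda^3y^{N-4}\big).
\]
Also, $G(x)\ge F(-1+y/2)\ge c_3y^{N+1}$ for some $c_3>0$. For $a\ge0$ and $b>0$, we have $|a^{1/p}-b^{1/p}|\le|a-b|\,b^{1/p-1}$. Thus
\[
\big|F_{u,v}(x)^{1/p}-G(x)^{1/p}\big|=O\big(\lambda^3y^{(N+1)/p-5}\big)=O(\lambda^3).
\]

In view of \eqref{eq:cont}, the two cases show that $\rho(F_{u,v})=\rho(G)+O(\lambda^3)$.

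\medskip\noindent
\textbf{The risk of the rescaling.} With $Y=X-c$,
\[
\hat c+\Lambda(X-\hat c)=c+\Lambda Y+(1-\Lambda)(\hat c-c),
\]
and the last term is uniformly $O(\lambda^3)$. Moreover, $\Lambda=\bar\Lambda(1+\sigma\xi)$, where
\[
\sigma=\frac{\lambda w}{1+\lambda u},\qquad\bar\Lambda=\frac{1+\lambda u}{(1+\lambda u)^2-\lambda^2w^2}.
\]
Monotonicity, homogeneity, and translation equivariance now give
\[
\rho(F_{u,v})=c+\bar\Lambda\,\rho\big((1+\sigma\xi)Y\big)+O(\lambda^3).
\]
If $v=u^2$, then $\sigma=0$ and the middle term vanishes, which proves \eqref{eq:yes}. In general, Lemma~\ref{lem:noise} bounds the middle term above by $-\kappa\bar\Lambda\sigma^2\le-\frac\kappa2\lambda^2w^2$, which proves \eqref{eq:no}. \qed

\section{Convergence Proof for Expectile Q-learning}\label{app:alg}

This appendix proves Theorem~\ref{thm:alg} by the ODE method \citep[see][]{BM00}. We index the $M=|\cS||\cA|$ state-action pairs by $i$. We write $\|\cdot\|$ for the maximum norm, $\sum x$ for the sum of the entries of $x$, and $\spn(x)=\max_ix_i-\min_ix_i$. We take $\eta\le1$. The positive constants $c$ and $C$ do not depend on $\eta$.

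Under the behavior policy, the pairs form an irreducible chain. Let $d_i>0$ be its stationary probabilities, and let $D=\mathrm{diag}(d_i)$.

The quantity $Z_t-\eta\sum Q_t$ is constant in time. Choose a solution $(z,q)$ of \eqref{eq:ebellman}, and add a constant to $q$ so that $z-\eta\sum q$ equals this quantity. With $x_t=Q_t-q$, we then have $Z_t=z+\eta\sum x_t$. The algorithm becomes $x_{t+1}=x_t+\alpha_tH_t(x_t)$, where the random maps $H_t$ are uniformly Lipschitz and the vectors $H_t(0)$ are uniformly bounded. Let $h$ be the stationary mean of $H_t$. Then $h(0)=0$, and it suffices to show that $x_t\to0$.

\medskip\noindent
\textbf{The mean dynamics.} The difference $\max_a(q+x)(s,a)-\max_aq(s,a)$ is a convex combination of the entries $x(s,\cdot)$. The difference quotients of $\ell_\tau$ lie in $[\tau,1-\tau]$. Every solution of $\dot x=h(x)$ therefore satisfies
\begin{equation}\label{eq:ode}
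\dot x=D\big(P_{\pi(t)}-I\big)x-\eta\Big(\sum x\Big)k(t)
\end{equation}
for some measurable policies $\pi(t)$ and vectors $k(t)$ with entries in $[\tau\min_id_i,\,1]$. Here $P_\pi$ is the transition matrix on pairs.

Consider the linear equation obtained by dropping the last term of \eqref{eq:ode}. Its evolution matrix over a unit time interval is stochastic, and is entrywise at least $e^{-1}(I+DP_{\bar\pi})$, where $\bar\pi$ is the time average of $\pi(t)$. It is therefore at least $c(I+P_{\pi'})$ for some deterministic policy $\pi'$.

Follow the supports of two rows through a product of matrices of the form $I+P_{\pi'}$. The supports never shrink. While they are disjoint, at least one of them grows, since a unichain matrix has no two disjoint closed sets. After $M$ factors, they intersect. Hence the linear equation contracts the span by a fixed factor over every interval of length $M$. Variation of constants in \eqref{eq:ode} then gives
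\[
\spn(x(t))\le\omega(t)\doteq Ce^{-ct}\|x(0)\|+C\eta\int_0^te^{-c(t-s)}\|x(s)\|\,ds.
\]

Next, let $i$ be an index with $x_i=\|x\|$. The $i$th entry of the first term in \eqref{eq:ode} is nonpositive, and $\sum x\ge M(\|x\|-\spn(x))$. The case $x_i=-\|x\|$ is symmetric. For almost every $t$, we thus have
\[
\tfrac{d}{dt}\|x\|\le-c\eta\|x\|+C\eta\,\omega,\qquad\dot\omega\le-c\,\omega+C\eta\|x\|.
\]
For all sufficiently small $\eta$, the function $W=\|x\|+\sqrt\eta\,\omega$ satisfies $\dot W\le-\frac12c\eta W$. Consequently, the flow $\varphi_t$ of $h$ obeys
\begin{equation}\label{eq:ges}
\|\varphi_t(x)\|\le Ce^{-c\eta t/2}\|x\|\qquad\text{for all }x\text{ and all }t\ge0.
\end{equation}

\medskip\noindent
\textbf{The iterates.} Almost surely, the empirical frequency of each triple $(s,a,s')$ converges, and the empirical reward law at each pair converges in the Wasserstein-1 distance. The maps $r\mapsto\ell_\tau(r-z')$ are $1$-Lipschitz for all $z'$. Therefore, almost surely,
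\begin{equation}\label{eq:lln}
\sup_x\frac{\big\|\sum_{t<n}(H_t(x)-h(x))\big\|}{1+\|x\|}=o(n).
\end{equation}

By \eqref{eq:ges}, we can fix $T$ such that $\|\varphi_T(x)\|\le\frac12\|x\|$ for all $x$. Fix an integer $J$, and put $n_j=\lfloor ne^{jT/J}\rfloor$ for $0\le j\le J$. In what follows, $O(\cdot)$ may depend on $T$, and $o(1)$ refers to $n\to\infty$.

On $[n,n_J]$, Gr\"onwall's inequality gives $\|x_t\|=O(1+\|x_n\|)$. For large $n$, the iterate moves by $O(1/J)(1+\|x_n\|)$ within each block $[n_j,n_{j+1}]$, and $\alpha_t=(1+O(1/J))/n_j$ there. Hence \eqref{eq:lln} yields
\[
x_{n_{j+1}}=x_{n_j}+\tfrac TJ\,h(x_{n_j})+\big(O(J^{-2})+o(1)\big)(1+\|x_n\|).
\]
This is a perturbed Euler scheme for $\dot x=h(x)$. Applying Gr\"onwall's inequality again, and using that $J$ is arbitrary, we obtain
\[
\max_{n\le t\le ne^T}\big\|x_t-\varphi_{\log(t/n)}(x_n)\big\|=o(1)(1+\|x_n\|).
\]
In particular, $\|x_{\lfloor ne^T\rfloor}\|\le(\frac12+o(1))\|x_n\|+o(1)$. The iterates thus tend to zero along the times obtained by repeating $n\mapsto\lfloor ne^T\rfloor$ from a large starting value. The last display and \eqref{eq:ges} cover the times in between, so $x_t\to0$.

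Finally, once $Q_t$ is close enough to $q$, every action that is greedy for $Q_t$ is greedy for $q$. Theorem~\ref{thm:main}(a) completes the proof. \qed

\section{The Size of Exact Update Systems for CVaR}\label{app:count}

This appendix proves Theorem~\ref{thm:count} and Corollary~\ref{cor:stable}. Let $n=|\cS|$, and let $\Pi$ be the set of the $|\cA|^n$ deterministic policies. In an MDP from $\mathfrak M$ with reward densities $f_{s,a}$, a policy $\pi\in\Pi$ has reward density $f_\pi=\frac1n\sum_sf_{s,\pi(s)}$.

\subsection{The Upper Bound}

Let $x=(y_\pi,c_\pi)_{\pi\in\Pi}$, let the behavior policy be uniform, and let $\mathcal N_x=\{0\}$. For each $\pi$, use the two coordinates
\[
\one\{A=\pi(S)\}\big(\tau-\one\{R\le y_\pi\}\big),\qquad\one\{A=\pi(S)\}\big(y_\pi-\tfrac1\tau(y_\pi-R)^+-c_\pi\big).
\]
Their means vanish exactly when $y_\pi$ and $c_\pi$ are the VaR and CVaR of $\pi$. With the output $\max_\pi c_\pi$, this system is exact.

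\subsection{The Lower Bound}

Call a polynomial $h$ a \emph{perturbation} if $\int_0^1h=0$. Let $\cM+h$ be obtained by adding $h$ to every reward density of $\cM$. For $y\in(0,1)$, define
\[
\mathsf L_yf\doteq\Big(\int_0^yf(r)\,dr,\ \int_0^yrf(r)\,dr\Big).
\]
A positive density $f$ has VaR $y$ and CVaR $c$ if and only if $\mathsf L_yf=(\tau,\tau c)$.

For distinct $y_1,\dots,y_j\in(0,1)$, the functions $1$, $\one_{[0,y_i]}(r)$, and $r\one_{[0,y_i]}(r)$ are linearly independent in $L^2[0,1]$. Since the polynomials are dense in this space, we have the following fact.
\begin{itemize}
\item[$(*)$] There is a $2j$-dimensional space of perturbations on which $h\mapsto(\mathsf L_{y_i}h)_{i\le j}$ is a bijection onto $\R^{2j}$.
\end{itemize}

\medskip\noindent
\textbf{Step 1: An MDP in which all deterministic policies tie.} We construct $\cM_0\in\mathfrak M$ in which every $\pi\in\Pi$ has CVaR $\tau/2$, while the VaRs $y_\pi$ are pairwise distinct. Its densities will be $f_{s,a}=1+nh_{s,a}$, for perturbations with $\|h_{s,a}\|_\infty<1/n$. Then $f_\pi=1+\sum_sh_{s,\pi(s)}$.

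Number the states $1,\dots,n$. Suppose that the first $j$ states have been treated, and that the densities $f_\sigma=1+\sum_{s\le j}h_{s,\sigma(s)}$, for $\sigma\in\cA^j$, have CVaR $\tau/2$ and distinct VaRs $y_\sigma$. For $j=0$, this holds for the uniform density.

Let $E$ be the space given by $(*)$ for $y=(y_\sigma)_\sigma$. For $y'$ near $y$, the map $h\mapsto(\mathsf L_{y'_\sigma}h)_\sigma$ is still a bijection on $E$. Hence there is a unique $h[y']\in E$ such that
\[
\mathsf L_{y'_\sigma}\big(f_\sigma+h[y']\big)=(\tau,\tau^2/2)\qquad\text{for all }\sigma\in\cA^j,
\]
and $h[y']\to0$ as $y'\to y$. For each action $a$, choose a vector $y^a$ so close to $y$ that $\|h[y^a]\|_\infty<1/n$, in such a way that all $|\cA|^{j+1}$ entries of these vectors are distinct. Setting $h_{j+1,a}=h[y^a]$ completes the induction.

\medskip\noindent
\textbf{Step 2: The optimum of $\cM_0$ responds to $2|\Pi|$ directions.} Now let $E$ be the $2|\Pi|$-dimensional space given by $(*)$ for $(y_\pi)_{\pi\in\Pi}$. We claim that every nonzero $h\in E$ with $\cM_0\pm h\in\mathfrak M$ satisfies
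\begin{equation}\label{eq:up}
\max_\pm\CVaR_\tau^*(\cM_0\pm h)>\tau/2=\CVaR_\tau^*(\cM_0).
\end{equation}
Choose $\pi$ with $\mathsf L_{y_\pi}h\ne0$. The numbers $\alpha=\int_0^{y_\pi}h$ and $\beta=\int_0^{y_\pi}(y_\pi-r)h(r)\,dr$ are not both zero. By \eqref{eq:cvar},
\[
J_{f_\pi\pm h}(y_\pi)=\tau/2\mp\beta/\tau,\qquad J'_{f_\pi\pm h}(y_\pi)=\mp\alpha/\tau.
\]
If $\beta\ne0$, one of the two values exceeds $\tau/2$. If $\beta=0$, the value is $\tau/2$ and the derivative is nonzero, so the maximum exceeds $\tau/2$. This proves \eqref{eq:up}.

\medskip\noindent
\textbf{Step 3: Breaking the ties.} Let $\Sigma$ be the sphere in $(E,\|\cdot\|_\infty)$ whose radius is half the smallest value of any density in $\cM_0$. By \eqref{eq:cvar}, the optimal CVaR is Lipschitz in the perturbation. By compactness, \eqref{eq:up} holds on $\Sigma$ with a uniform margin.

Choose a small $h_0\in E$ with $\mathsf L_{y_\pi}h_0=(0,\epsilon_\pi)$ for pairwise distinct numbers $\epsilon_\pi$, and let $\cM_1=\cM_0+h_0$. The deterministic policies have pairwise distinct CVaRs in $\cM_1$. If $h_0$ is small enough, then $\cM_1\pm h\in\mathfrak M$ and
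\begin{equation}\label{eq:up1}
\max_\pm\CVaR_\tau^*(\cM_1\pm h)>\CVaR_\tau^*(\cM_1)\qquad\text{for all }h\in\Sigma.
\end{equation}
The reward law of a randomized policy is a mixture of those of deterministic policies, and CVaR is convex in the law. Hence an MDP in $\mathfrak M$ whose deterministic policies have distinct CVaRs has a unique optimal policy.

\medskip\noindent
\textbf{Step 4: A small system misses a direction.} Suppose that a system of size $d<2|\Pi|$ is exact on the MDPs in $\mathfrak M$ with a unique optimal policy. Let $x$ be an equilibrium for $\cM_1$. The change $\bar H_{\cM_1+h}(x)-\bar H_{\cM_1}(x)$ is a linear function of $h\in E$ with values in $\R^d$, so it vanishes for some $h\in\Sigma$. Thus $x$ is an equilibrium for $\cM_1+th$ for all $t\in[-1,1]$.

By \eqref{eq:up1}, we may choose the sign of $h$ so that $\CVaR_\tau^*(\cM_1+th)>\CVaR_\tau^*(\cM_1)$ for all $t$ near $1$. The densities are positive polynomials, so the implicit function theorem shows that the CVaR of each $\pi\in\Pi$ is analytic in $t$ on a neighborhood of $[0,1]$. These functions are pairwise distinct at $t=0$, and hence at all but finitely many $t\in[0,1]$.

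For some $t$ near $1$, the MDP $\cM_1+th$ therefore has a unique optimal policy and a larger optimal value than $\cM_1$. The output of $x$ cannot be correct for both MDPs, a contradiction.

Suppose instead that $x$ outputs a policy, and that $d<2|\Pi|-2$. Let $y$ be the VaR of this policy in $\cM_1$. We may impose the two further conditions $\mathsf L_yh=0$. The CVaR of the output policy is then the same in $\cM_1+th$ as in $\cM_1$, so the policy is not optimal in $\cM_1+th$. This completes the proof of Theorem~\ref{thm:count}. \qed

\subsection{Proof of Corollary~\ref{cor:stable}}

Let $x$ be a locally exponentially stable equilibrium for $\cM_0$. If its output is not $\tau/2$, we are done. Otherwise, as in Step~4, choose $h\in\Sigma$ such that $\bar H_{\cM_0+h}(x)=0$. By \eqref{eq:up}, there are arbitrarily small $t\ne0$ for which the output of $x$ is incorrect for $\cM_0+th$.

We have $\bar H_{\cM_0+th}=\bar H_{\cM_0}+t(\bar H_{\cM_0+h}-\bar H_{\cM_0})$. The second term vanishes at $x$, and has Lipschitz constant $O(|t|)$ near $x$. Choose $T$ such that, near $x$, the time-$T$ flow of $\bar H_{\cM_0}$ multiplies the distance to $x$ by at most $\frac14$. By Gr\"onwall's inequality, the perturbed flow multiplies it by at most $\frac12$ when $|t|$ is small. Hence $x$ remains locally exponentially stable for $\cM_0+th$. \qed

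\end{document}
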